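# Limits of Anticipatory Fictitious Play on Cyclic, Transitive, and Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Anticipatory fictitious play (AFP) was proposed by Cloud, Wang, and Kerr as an improvement on fictitious play (FP), with evidence from cyclic, transitive, and random zero-sum games. We prove limits on the improvement in all three families. On the $n$-strategy cyclic game, with symmetric play from a pure strategy and worst-case tiebreaking, we find the exact leading term of the exploitability after $t$ steps. It is $\sqrt{(2-4/n)/t}$ for FP, and $\sqrt{(1-4/n)/t}$ for AFP when $n\ge6$. Together with the case $n=5$, this proves one of their two conjectures and shows that their $O(t^{-1})$ rate holds only for $n=3,4$. Next, we construct $n$-strategy transitive games on which, starting from the first strategy, no ties occur and FP has rate $O(t^{-1})$, while AFP has rate $\Theta(t^{-2/3})$ for $\Theta(n^3)$ steps. Finally, on $n\times n$ Gaussian games with an equal budget of at most $(\log n)^{1/6}$ best responses, AFP is worse than FP by a factor tending to $\sqrt2$ in probability.

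## 1 Introduction

Fictitious play (FP) (Brown, 1951) solves a two-player zero-sum game by repeatedly adding, to each player's history, a best response to the other's history. It needs only averages and best responses, which makes it a common template for multiagent reinforcement learning. In that setting each best response is a training run, so any way of using fewer of them is valuable.

Anticipatory fictitious play (AFP) (Cloud et al., 2022) first computes what the opponent would play under FP, then responds to a history that includes this prediction. Its authors give three kinds of evidence that the extra computation pays off in matrix games. They prove an $O(t^{-1})$ rate on the cyclic games $C^3$ and $C^4$. They prove the same rate on a family of transitive games where FP is slow. And they observe that on Gaussian random games AFP wins by a margin that grows with the size of the game. For larger cyclic games they make two conjectures: that some tiebreaking rule slows AFP to the rate of FP, though with a better constant, and that random tiebreaking preserves the $t^{-1}$ rate in probability.

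We ask how far each kind of evidence extends.

Our main result proves the first conjecture in sharp form. For symmetric play on $C^n$ from a pure strategy, we determine the worst-case exploitability of both algorithms to within $2n/t$, for every $n$ and $t$. The worst-case rate of AFP changes from $t^{-1}$ to $t^{-1/2}$ at exactly $n=5$.

Our second result does not involve tiebreaking. We change only the sizes of the nonzero payoffs in the transitive games, keep the same starting strategy, and reverse the comparison: FP attains $O(t^{-1})$ uniformly in $n$, while AFP is polynomially slower for $\Theta(n^3)$ steps.

Our third result shows that the trend seen on Gaussian games eventually reverses. For any fixed budget of best responses, FP beats AFP with probability tending to one as the game grows.

The conjecture about random tiebreaking remains open.

### 1.1 Related work

Robinson (1951) proved that FP converges. Daskalakis and Pan (2014) used adversarial tiebreaking to slow it to $t^{-1/n}$ on the identity matrix, and our cyclic lower bound likewise treats ties as a resource. Wang (2025) obtained a $t^{-1/3}$ lower bound with no ties after the first step, and Abernethy et al. (2026) extended this to arbitrarily slow polynomial rates. These constructions concern FP and do not compare it with AFP.

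The closest work on cyclic games, besides Cloud et al. (2022), is Lazarsfeld et al. (2025a). They prove an $O(t^{-1/2})$ rate for symmetric FP on weighted cycles, under any tiebreaking. For the unweighted cycle and a pure start, we add the exact constant. From Cloud et al. we take the observation that AFP needs two nonadjacent leading strategies in order to increase its largest cumulative payoff.

Lazarsfeld et al. (2025b) prove an $O(t^{-1})$ rate for the related optimistic fictitious play in $2\times2$ games with a unique interior equilibrium. Dziwoki and Horčík (2025) note that AFP can need a number of iterations linear in the size of the game, and report that it does well on random games of moderate size.

The scale $\sqrt{\log n/t}$ in our Gaussian result is familiar from sparse approximations of strategies (Althöfer, 1994). Greedy selection of rows and columns of a Gaussian matrix was analyzed, for a different objective, by Gamarnik and Li (2018).

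## 2 Preliminaries

In the zero-sum game $A$, player 1 chooses a distribution $x$ over rows, player 2 chooses a distribution $y$ over columns, and player 1 earns $x^\top Ay$. We write $x_t,y_t$ for the pure strategies played at step $t$, and $\bar x_t,\bar y_t$ for their running averages. Both algorithms start from pure strategies $x_1,y_1$.

Under FP, $x_{t+1}$ is a best response to $\bar y_t$. Under AFP, one first computes a best response $y'_{t+1}$ to $\bar x_t$, and $x_{t+1}$ is a best response to $(t\bar y_t+y'_{t+1})/(t+1)$. Player 2 is treated in the same way. A step of AFP therefore costs twice as many best responses as a step of FP.

### 2.1 Symmetric play

Suppose $A=-A^\top$, so that the game has value zero. A run is *symmetric* if both players make the same choices throughout. Let $N=t\bar x_t$ count the plays so far, and define
$$z=AN,\qquad M_t=\max_j z_j .$$
At time $0$ we have $N=z=0$. The *exploitability* of $\bar x_t$ is $\max A\bar x_t=M_t/t$.

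In these terms, FP plays a maximizer of $z$. AFP *anticipates* a maximizer $p$ of $z$ and then plays a maximizer of $z+Ae_p$. A tiebreaking rule may resolve each of these choices in any way, and may depend on the history.

The *cyclic game* $C^n$, for $n\ge3$, has $C^n_{j+1,j}=1$ and $C^n_{j,j+1}=-1$, with indices modulo $n$ and all other entries zero.

A *ladder* with weights $w_1,\dots,w_{n-1}>0$ has $A_{j+1,j}=w_j$ and $A_{j,j+1}=-w_j$, with all other entries zero. Each strategy loses only to the next, and strategy $n$ is an equilibrium strategy. The transitive game $T^n$ analyzed by Cloud et al. is the ladder with $w_j=(n-j+1)/n$.

**Theorem 1** (Cloud et al., 2022). *Under symmetric play and any tiebreaking, AFP has exploitability $O(t^{-1})$ on $C^3$ and $C^4$. Started from strategy 1, it has exploitability $O(t^{-1})$ on $T^n$, uniformly in $n$.*

This is the result whose scope we study. Our proofs do not depend on it.

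## 3 Application to cyclic games

Anticipation helps on Rock Paper Scissors because the strategy that is anticipated is next to the one that is played. A longer cycle has room for two separate leading strategies. AFP can then anticipate one and play the other, and it overshoots just as FP does. The next proposition measures exactly how much harm this can do.

**Proposition 1.** *Let $n\ge3$, and let $\kappa\ge0$ be given by Table 1. Every symmetric run of the indicated algorithm on $C^n$ satisfies*
$$\max C^n\bar x_t\le \frac{\kappa}{\sqrt t}+\frac{2n}{t}\qquad\text{for all }t\ge1 .$$
*There is a tiebreaking rule whose symmetric run satisfies*
$$\max C^n\bar x_t\ge \frac{\kappa}{\sqrt t}-\frac{2n}{t}\qquad\text{for all }t\ge1 .$$

*Table 1: Worst-case constants on $C^n$.*

| Algorithm | Size | $\kappa^2$ |
|---|---|---|
| FP | $n\ge3$ | $2-4/n$ |
| AFP | $n=3,4$ | $0$ |
| AFP | $n=5$ | $2/5$ |
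| AFP | $n\ge6$ | $1-4/n$ |

*Proof.* (Sketch) Let $K_a=N_{a-1}+2N_a+N_{a+1}$, which is always close to $4t/n$. FP preserves the inequality $z_a^2\le 2t-K_a$ whenever $z_a\ge0$, and it can maintain equality at the maximizer. This gives $2-4/n$.

For $n\ge4$, AFP can raise its maximum $M$ only when two nonadjacent strategies $a,b$ attain it. We trace this pair backward in time and show, for $n\ge6$, that $2M^2\le 2t-K_a-K_b+O(M)$. This gives $1-4/n$. One exceptional kind of move gains more than the inequality allows, but the gain must be repaid before it can recur. For $n=5$ it can recur without repayment, which doubles $\kappa^2$. Explicit runs attain both bounds. The complete proof is in Appendix A. ∎

For every $n\ge5$, then, AFP has the same worst-case rate as FP and a strictly smaller constant, as conjectured.

The advantage nearly disappears when we count best responses. For $n\ge6$ and $\epsilon\to0$, guaranteeing exploitability $\epsilon$ takes asymptotically $(2-4/n)\epsilon^{-2}$ best responses under FP and $(2-8/n)\epsilon^{-2}$ under AFP. Anticipation saves a fraction $2/(n-2)$ of the work.

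**Remark.** The lower bound depends on the anticipated strategy having weight exactly one. Suppose we instead play a maximizer of $z+\alpha C^ne_p$, where $\alpha>0$ and $\alpha\ne1$. Then $M_t\le1$ in every symmetric run, for every $n$.

- If $\alpha>1$, at most one entry $z_p$ is positive, and it equals $1$. Indeed, $p$ is played only when $z_{p+1}<0$, and playing $p+1$ resets $z_p$ to zero.
- If $\alpha<1$, the positive entries equal $1$ and occupy $\{p\}$ or $\{p,p+1\}$. The forced moves, $p$ and $p+1$ respectively, preserve this.

## 4 Application to transitive games

The remark might suggest that AFP is slow on simple games only because of ties. The following example shows otherwise.

**Proposition 2.** *For every $k\ge2$ and $n=5k-3$, there is a nonempty open set of weight vectors in $(0,3)^{n-1}$ whose ladders have the following properties when both players start from strategy 1.*

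1. *Every best response computed by FP or AFP is unique.*
2. *FP has exploitability at most $3/t$ for all $t\ge1$.*
3. *AFP has exploitability $\Theta(\min\{t^{-2/3},\,n/t\})$ for all $t\ge1$, with absolute constants.*

*Proof.* (Idea) AFP leaves a strategy slightly before the next one catches up with it. If the abandoned strategy has a small weight, its cumulative payoff barely falls, and it soon becomes the maximizer again. AFP then goes back, climbs the same rungs a second time, and overshoots. We arrange five rungs so that these returns raise $M_t$ from about $h$ to about $h+1$ in $\Theta(h^2)$ steps. FP never goes back, and the weights are chosen so that its overshoots are negligible. The complete proof is in Appendix B. ∎

On any one of these ladders, both algorithms eventually play strategy $n$ forever. As with $T^n$, the comparison is therefore between rates that hold uniformly in $n$. The cost to AFP is nevertheless permanent: after $\Theta(n^3)$ steps its exploitability stays $\Omega(n)$ times that of FP.

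**Remark.** No ladder with bounded weights gives an exponent below $1/2$. Consider a symmetric run of AFP with weights at most $1$, and let $\pi_j$ be the largest value of $z_j$ during times $0,\dots,t$. A played strategy is within $1$ of the maximum, so $\pi_j\le\pi_{j-1}+2$. Also $\pi_1=0$ and $N_{j-1}\ge\pi_j$. Hence $t\ge\sum_j\pi_j\ge M_t^2/4$.

## 5 Application to random games

Cloud et al. compare step $r$ of FP with step $r/2$ of AFP on Gaussian matrices, holding $r=100$ fixed while the matrix grows. We compute the limit of this experiment.

**Proposition 3.** *Let $A$ be $n\times n$ with independent standard Gaussian entries, and start from row 1 and column 1. With probability tending to one as $n\to\infty$, both FP and AFP satisfy*
$$\max A\bar y_t=(1+o(1))\sqrt{\frac{2\log n}{t}},\qquad \min \bar x_t^\top A=-(1+o(1))\sqrt{\frac{2\log n}{t}},$$
*uniformly over $1\le t\le(\log n)^{1/6}$. In particular, for even $r\le(\log n)^{1/6}$, the gap $\max A\bar y_t-\min\bar x_t^\top A$ of AFP at step $r/2$ is $\sqrt2+o(1)$ times that of FP at step $r$.*

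*Proof.* (Idea) Every best response must have a large sum over the strategies it responds to. These sums use up almost all of the squared norm that a small submatrix of $A$ can have. This nearly determines the submatrix of strategies found so far, and shows that each best response is new. The complete proof is in Appendix C. ∎

In this regime FP never repeats a strategy, so anticipation has no repetition to prevent. AFP simply discards half of its best responses. The proposition requires $n$ to be extremely large relative to $r$, and it does not conflict with the simulations at moderate sizes.

## 6 Conclusion

We found the exact worst-case constants of symmetric FP and AFP on every unweighted cyclic game. We also showed that AFP can be polynomially slower than FP on transitive games without ties, and that it is worse by a constant factor on very large Gaussian games with small budgets. Three questions remain: whether uniformly random tiebreaking gives AFP an $O_p(t^{-1})$ rate on every $C^n$, where in $[1/2,2/3]$ the worst tie-free ladder exponent lies, and how the algorithms compare on random games with larger budgets.

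## References

Abernethy, J., Lazarsfeld, J., and Wibisono, A. (2026). Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768.

Althöfer, I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199:339–355.

Brown, G. W. (1951). Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, pages 374–376.

Cloud, A., Wang, A., and Kerr, W. (2022). Anticipatory fictitious play. arXiv:2212.09941. Also in *IJCAI 2023*, pages 73–81.

Daskalakis, C. and Pan, Q. (2014). A counter-example to Karlin's strong conjecture for fictitious play. In *FOCS*, pages 11–20.

Dziwoki, A. and Horčík, R. (2025). Perturbing best responses in zero-sum games. arXiv:2511.12523.

Gamarnik, D. and Li, Q. (2018). Finding a large submatrix of a Gaussian random matrix. *Annals of Statistics*, 46(6A):2511–2561.

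Lazarsfeld, J., Piliouras, G., Sim, R., and Wibisono, A. (2025a). Fast and furious symmetric learning in zero-sum games: Gradient descent as fictitious play. In *COLT*, pages 3527–3577.

Lazarsfeld, J., Piliouras, G., Sim, R., and Skoulakis, S. (2025b). Optimism without regularization: Constant regret in zero-sum games. arXiv:2506.16736.

Robinson, J. (1951). An iterative method of solving a game. *Annals of Mathematics*, 54(2):296–301.

Wang, Y. (2025). Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902.

# Appendix

## A Proof of Proposition 1

Indices are taken modulo $n$. We have $z_a=N_{a-1}-N_{a+1}$, so playing $i$ adds $1$ to $z_{i+1}$ and subtracts $1$ from $z_{i-1}$. The entries of $z$ are integers summing to zero. Write $M=\max z\ge0$.

The quantities $K_a=N_{a-1}+2N_a+N_{a+1}$ satisfy
$$K_a-K_{a+1}=z_a+z_{a+1}. \tag{1}$$
Hence $K_a-K_{a+j}\le2jM$ and $K_{a-j}-K_a\le2jM$ for $0\le j<n$. Averaging over $j$ and using $\sum_aK_a=4t$ gives
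$$|K_a-4t/n|\le(n-1)M. \tag{2}$$
We will also use the fact that $m^2\le\kappa^2t+bm$, with $b\ge0$, implies $m\le\kappa\sqrt t+b$.

### A.1 FP: $C^n$

We claim that
$$z_a^2+K_a\le2t\qquad\text{whenever }z_a\ge0. \tag{3}$$
This holds at time $0$, when every index is a maximizer. Suppose a maximizer $i$ is played. The right side increases by $2$, and only three indices are affected.

- For $a=i$, the left side increases by $2$.
- For $a=i-1$, with new payoff $y\ge0$, the left side changes by $y^2-(y+1)^2+1\le0$.
- For $a=i+1$, with new payoff $y\in\{0,\dots,M+1\}$, equation (1) shows that the new left side is $y^2-y-M+K_i+2$. This is at most $M^2+K_i+2$, with equality when $y=M+1$.

This proves (3). By (2), $M^2\le(2-4/n)t+(n-1)M$, which gives the upper bound.

For the lower bound, keep playing the same strategy for as long as it is a maximizer. A switch happens only in the case $y=M+1$ above. So (3) always holds with equality at the strategy about to be played. By (2), $(2-4/n)t\le M^2+(n-1)M\le(M+n)^2$.

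### A.2 The moves available to AFP

**Lemma 1.** *AFP can play $i$ if and only if one of the following holds:*

*(a) $z_i=M$, and the set of maximizers is not $\{i,i+1\}$;*

*(b) $z_{i-1}=M$ and $z_i=M-1$.*

*Proof.* If $p$ is anticipated, AFP maximizes $W=z+e_{p+1}-e_{p-1}$, and $W_p=M$. So a played index $i$ either has $z_i=M$, or equals $p+1$ and has $z_i=M-1$. If the maximizers are $\{i,i+1\}$, both choices of $p$ give $W_{i+1}>W_i$. This proves necessity.

Conversely, if $z_{i-1}=M$ and $z_i\ge M-1$, anticipate $i-1$. If $z_i=M>z_{i+1}$, anticipate $i$. In the remaining case, $z_i=z_{i+1}=M>z_{i-1}$ and there is a third maximizer. Let $p$ be the first maximizer met when walking backward from $i-1$. Then $p\notin\{i,i+1\}$ and $z_{p+1}<M$, so $\max W=M=W_i$. ∎

Every move from $z=0$ satisfies (a), so the initial move needs no separate treatment.

Suppose that playing $i$ raises the maximum. Then $z_{i+1}=M$, so either (b) holds or there are at least three maximizers. For $n=3$, the zero sum forces $M=0$. For $n\ge4$, we conclude:
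$$\text{the maximum can rise only when two nonadjacent indices attain it.} \tag{4}$$
For $n=4$ we have $z_a+z_{a+2}=0$, which again forces $M=0$. Thus $M_t\le1$ for $n=3,4$, which settles those cases.

### A.3 AFP: upper bound for $n\ge5$

A *pair* is a set $I=\{a,b\}$ of two distinct nonadjacent indices. Define
$$S=z_a+z_b,\qquad P=2t-K_a-K_b,\qquad \varphi(S)=S(S-1)/2 .$$
Each $N_j$ has coefficient at most $2$ in $K_a+K_b$, so $P\ge0$.

**Lemma 2.** *At any time, every pair with $S\ge2$ satisfies $\varphi(S)\le P+S$ if $n\ge6$, and $\varphi(S)\le2P$ if $n=5$.*

*Proof.* **Tracing the pair backward.** Consider a step that plays $i$, and let $z$ and $M$ be the values before it. Given a pair $I'$ after the step, Table 2 defines a pair $I$ before it. In the table, $g$ denotes an index outside $\{i-1,i,i+1\}$.

Let $S,P$ be the values for $I$ before the step, and $S',P'$ those for $I'$ after it. Put $\delta=S'-S$ and $\gamma=P'-P$.

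*Table 2: One step of the backward trace.*

| Case | $I'$ | Condition | $I$ | $\delta$ | $\gamma$ |
|---|---|---|---|---|---|
| 1 | avoids $i-1,i,i+1$ | | $I'$ | $0$ | $2$ |
| 2 | $\{i-1,i+1\}$ | | $I'$ | $0$ | $0$ |
| 3 | $\{g,i-1\}$ | | $I'$ | $-1$ | $1$ |
| 4 | $\{g,i\}$ | $z_i=M$ or $g=i-2$ | $\{g,i\}$ | $0$ | $0$ |
| 5 | $\{g,i+1\}$ | $z_i=M$ or $g=i-2$ | $\{g,i\}$ | $z_{i+1}+1-z_i$ | $2z_i+\delta$ |
| 6 | $\{g,i\}$ | $z_i<M$ and $g\ne i-2$ | $\{g,i-1\}$ | $-1$ | $2M-1$ |
| 7 | $\{g,i+1\}$ | $z_i<M$ and $g\ne i-2$ | $\{g,i-1\}$ | $z_{i+1}+1-M$ | $4M-2+\delta$ |

The cases are exhaustive, and $I$ is a pair in each. The step adds $1,2,1$ to $K_{i-1},K_i,K_{i+1}$, and the last column follows from this and (1). Cases 6 and 7 also use $z_{i-1}=M$ and $z_i=M-1$, from Lemma 1. Always $\delta\le2$, with equality possible only in case 5.

Trace the given pair backward until its sum is first at most $1$. This must happen, because all sums are zero at time $0$. At the stopping time the sum is $0$ or $1$, so $\varphi=0\le P$. Every traced step has $S'\ge2$.

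**The change in $\varphi-P$.** For a traced step, let
$$D=\varphi(S')-\varphi(S)-\gamma=\tfrac12\delta(S+S'-1)-\gamma .$$
In case 5 we have $S\le M+z_i\le2z_i+1$, and so
$$\gamma\ge S-1+\delta,\qquad D\le\tfrac12\delta(S+S'-3)-(S-1).$$
In case 7 we have $S\le2M$, and so
$$\gamma\ge2S-2+\delta,\qquad D\le\tfrac12\delta(S+S'-3)-2(S-1).$$
In cases 3 and 6 we have $\gamma\ge1$ and $D=1-S-\gamma$. It follows that $\gamma\ge0$ in all cases, and that the traced steps fall into three classes.

- *Ordinary* steps are cases 1, 2, 4, and case 5 with $\delta=1$. They have $D\le0$ and $\delta\ge0$.
- *Wasteful* steps are cases 3, 6, 7, and case 5 with $\delta\le0$. They have $D\le1-S\le0$.
- *Exceptional* steps are case 5 with $\delta=2$. They have $D\le S'-2$.

An exceptional step has $\varphi(S')-\varphi(S)=2S+1\le2\gamma$. Every other step has $\varphi(S')-\varphi(S)\le\gamma\le2\gamma$. Summing gives $\varphi\le2P$ at the final time, which proves the lemma for $n=5$.

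**Exceptional steps are repaid.** Now let $n\ge6$, and read the trace forward in time. We show that a wasteful step occurs between any two exceptional steps.

Call a time *separated* if its pair can be written as $\{b,f\}$, with $f=b+d$, so that:

- $3\le d\le n-3$ and $z_f>z_b$;
- if $d=n-3$, the set of maximizers is $\{f\}$ or $\{f,f+1\}$.

An exceptional step has $z_i=M-1$ and $z_{i+1}=M$, and hence $g=i-2$. It ends with the pair $\{i-2,i+1\}$, and with $i+1$ as the unique maximizer. So it ends at a separated time.

Consider a step that starts at a separated time and is not wasteful. The elements of $I$ are not at distance two, which excludes case 2 and the condition $g=i-2$. So the step is in case 1, or in case 4 or 5 with $z_i=M$. In particular, it is not exceptional. In cases 4 and 5 we must have $i=f$, since $z_b<z_f$. We check that the step ends at a separated time.

Suppose $d<n-3$. Cases 1 and 4 leave the pair and its two payoffs unchanged. Case 5 with $\delta=1$ replaces $f$ by $f+1$, which becomes the unique maximizer. Both outcomes are separated.

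Suppose $d=n-3$. Lemma 1 gives $i\in\{f,f+1,f+2\}$. Since $b=f+3$, case 1 is impossible, so $i=f$. By Lemma 1, $f$ must then be the unique maximizer. Case 5 would have $\delta\le0$ and be wasteful, so the step is in case 4. Afterward the maximizers are $\{f\}$ or $\{f,f+1\}$, as required.

Thus, after an exceptional step, the trace stays separated and has no exceptional step until a wasteful step occurs.

**Summing.** Match each exceptional step with the first wasteful step after it, if there is one. Distinct exceptional steps receive distinct partners.

Suppose an exceptional step ends with sum $\sigma$. Only ordinary steps lie between it and its partner, so the partner starts with sum at least $\sigma$. Together they contribute at most $(\sigma-2)+(1-\sigma)<0$ to $\sum D$.

At most one exceptional step is unmatched. It is followed only by ordinary steps, so it contributes at most the final value of $S$. All other steps have $D\le0$. Hence $\varphi(S)-P\le S$ at the final time. ∎

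To finish, suppose $M_t=m+1\ge2$. At some earlier time $s$ the maximum was $m$ and was about to rise. By (4), some pair then had $S=2m$. By (2), it had
$$P\le(2-8/n)s+2(n-1)m .$$
Lemma 2 now gives
$$m^2\le(1-4/n)t+(n+\tfrac12)m\quad(n\ge6),\qquad m^2\le\tfrac25t+\tfrac{17}2m\quad(n=5).$$
In both cases, $M_t\le\kappa\sqrt t+2n$.

### A.4 AFP: lower bound for $n\ge6$

Say that $z$ is *at level $h$* if four consecutive entries equal $(h,h-1,h-1,h)$ and all others are at most $h-1$. The moves $n,1,3$ are allowed by Lemma 1 and reach level $1$ on indices $1,\dots,4$.

Suppose $z$ is at level $h$, and rotate the labels so that the four indices are $1,\dots,4$. Make the following moves.

1. Play $4$ until $z_5=h$. This is allowed by (a).
2. Play $1$ twice, so that $z_2=h+1$. Both plays are allowed by (a), since before the second the maximizers are $\{1,2,4,5\}$. Here we use that the lowered index, $n$, is not $5$.
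3. Play $2$ until $z_3=h+1$. This is allowed by (a).
4. Play $4$ once. This is allowed by (b).

Now $z$ is at level $h+1$ on indices $2,\dots,5$, and the maximum has been at least $h$ throughout.

To count the steps, follow $P$, starting from the pair $\{1,4\}$. Playing an element of the pair leaves $P$ unchanged. Replace $1$ by $2$ after the second item, and $4$ by $5$ after the fourth. By (1), each replacement adds $2h+1$ to $P$.

At level $1$ we have $P=2$. So $P=2h^2$ at the time $t_h$ when the construction reaches level $h$. By (2),
$$\kappa^2t_h\le h^2+(n-1)h\le(h+n)^2. \tag{5}$$
For $t_h\le t<t_{h+1}$ this gives $M_t\ge h\ge\kappa\sqrt t-n-1$. For $t<t_1$ the claimed bound is trivial.

### A.5 AFP: lower bound for $n=5$

The moves $5,1,3,1,3$ reach level $1$. From level $h$ on indices $1,\dots,4$, proceed as follows.

| Move | Allowed by | Resulting $z$ |
|---|---|---|
| start | | $(h,\ h-1,\ h-1,\ h,\ 2-4h)$ |
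| $1$ | (a) | $(h,\ h,\ h-1,\ h,\ 1-4h)$ |
| $3$ | (b) | $(h,\ h-1,\ h-1,\ h+1,\ 1-4h)$ |
| $4$, played $5h$ times | (a) | $(h,\ h-1,\ -1-4h,\ h+1,\ h+1)$ |
| $1$ | (b) | $(h,\ h,\ -1-4h,\ h+1,\ h)$ |
| $4$ | (a) | $(h,\ h,\ -2-4h,\ h+1,\ h+1)$ |
| $1$ | (b) | $(h,\ h+1,\ -2-4h,\ h+1,\ h)$ |

This reaches level $h+1$ on indices $4,5,1,2$ in $5(h+1)$ steps. Hence $\frac25t_h=h(h+1)$. So (5) holds, and the lower bound follows as before. This completes the proof of Proposition 1. ∎

## B Proof of Proposition 2

Choose numbers
$$1<\theta_1<\dots<\theta_{n-1}<1+\frac1{100k}$$
that are linearly independent over $\mathbb Q$. Set $w_j=\theta_j/m_j$, where $m_1=1/2$ and the remaining $m_j$ are the concatenation of the blocks
$$(20h,\ 1,\ 3,\ 20h,\ 1),\qquad h=2,\dots,k .$$
Playing $j$ adds $w_j$ to $z_{j+1}$ and subtracts $w_{j-1}$ from $z_{j-1}$. Terms with out-of-range indices are omitted throughout.

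For a nonnegative integer vector $y$, we have $(Ay)_i=w_{i-1}y_{i-1}-w_iy_{i+1}$. If this is positive, then $w_{i-1}$ has a nonzero coefficient in it, and $w_{i-1}$ does not occur in $(Ay)_j$ for any $j>i$. By linear independence, the positive entries of $Ay$ are distinct. All maxima below are positive, so all best responses are unique. In particular, both runs are symmetric.

### B.1 FP

After the first move, $z_2=2\theta_1$. Suppose $j<n$ is the maximizer, with $z_j=2\theta_{j-1}$, and all later entries are zero. Since $m_j\le20k$, the choice of the $\theta$'s gives
$$(2m_j-1)w_j<2\theta_{j-1}<2m_jw_j .$$
So FP plays $j$ exactly $2m_j$ times, after which $j+1$ is the maximizer and $z_{j+1}=2\theta_j$. Once $n$ is the maximizer, it is played forever. Hence $M_t<3$ for all $t$.

### B.2 AFP

If $p<n$ is the maximizer, AFP plays $p$ when $z_{p+1}+w_p<z_p$, and plays $p+1$ otherwise. The run therefore splits into *turns*.

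In a turn of $p$, AFP plays $p$ zero or more times, until $z_p-w_p<z_{p+1}<z_p$. It then plays $p+1$ once. This last play lowers $z_p$ below $z_{p+1}$ and adds $w_{p+1}$ to $z_{p+2}$.

Let $a,b,c,d,e$ be the five indices of block $h$, and let $f=e+1$. We show by induction on $h$ that the run reaches a state in which:

- $z_a=h\theta_{a-1}$ and $z_b\in\{0,w_a\}$;
- all entries before $a$ are at most $h-1/2$;
- all entries after $b$ are zero.

For $h=2$ this holds after the first move.

From such a state, the next nine turns are listed below. We write $\approx$ for equality to within $1/10$. No index before $a$ is played in these turns, so the entries before $a$ do not increase. Each of $b$ and $e$ is played $h+1$ times, so $z_a$ and $z_d$ each lose less than $1/10$ in total. In particular, $z_a\approx h$ throughout.

1. *Turn of $a$.* It ends with $z_a<z_b<h\theta_{a-1}$ and $z_c=w_b$. The maximizer is $b$.
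2. *Turn of $b$.* Since $(h-1)w_b<z_b<hw_b$ at its start, it ends with $z_b<z_c=(h-1)w_b$ and $z_d=w_c$. The maximizer is $a$.
3. *Turn of $a$.* It ends with $z_c=h\theta_b$, while $z_a$ and $z_b$ are below $h\theta_{a-1}$. The maximizer is $c$.
4. *Turn of $c$.* Since $(3h-1)w_c<h\theta_b<3hw_c$, it ends with $z_c<z_d=(3h-1)w_c\approx h-\frac13$ and $z_e=w_d$. It lowers $z_b$ by $(3h-2)w_b$. The maximizer is $a$.
5. *Turn of $a$.* It ends with $z_c=(h+1)\theta_b-w_c\approx h+\frac23$. The maximizer is $c$.
6. *Turn of $c$.* Since $\theta_b<\theta_c$, it starts with $(3h+1)w_c<z_c<(3h+2)w_c$. So it ends with $z_c<z_d=(3h+1)w_c\approx h+\frac13$ and $z_e=2w_d$. The maximizer is $d$.
7. *Turn of $d$.* It lowers $z_c$ by at least $w_c$, so all entries before $d$ are now below $h+\frac1{10}$. It ends with $z_d<z_e\approx h+\frac13$ and $z_f=w_e$. The maximizer is $e$.
8. *Turn of $e$.* It ends with $z_e<z_f=hw_e\approx h$ and $z_{f+1}=w_f$. The maximizer is $d$, since still $z_d\approx h+\frac13$.
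9. *Turn of $d$.* It ends with $z_f=(h+1)\theta_e$, and with all earlier entries below $h+\frac12$.

The final state is the one required for block $h+1$, which completes the induction.

Each turn closes a gap of size $O(h)$ in increments of at least $1/(20h)$. The first turn closes a gap of at least $h-1$ in increments of $w_a$. So block $h$ takes $\Theta(h^2)$ steps, and during it $h-1\le M_t\le h+2$.

It follows that $M_t=\Theta(t^{1/3})$ until the last block ends, at time $\Theta(k^3)$. From then on $n$ is the maximizer and is played forever, with $M_t=(k+1)\theta_{n-1}=\Theta(n)$. Dividing by $t$ gives the stated rate.

Finally, each run makes only finitely many comparisons before $n$ becomes the maximizer, and all of them are strict. So both sequences of moves, and both bounds, persist under sufficiently small changes to the weights. ∎

## C Proof of Proposition 3

We list best responses in the order they are computed, using the description by Cloud et al. of AFP as FP with every other response forgotten. Let $i_0=j_0=1$. For $q\ge1$, row $i_q$ is a best response to the average of the columns $(j_v)_{v\in U_q}$, and column $j_q$ is a best response to the average of the rows $(i_u)_{u\in U_q}$. Here
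$$U_q=\{0,\dots,q-1\}\ \text{ for FP},\qquad U_q=\{0\le u<q: u\text{ even}\}\cup\{q-1\}\ \text{ for AFP}.$$
In both cases $q-1\in U_q$. The averages at step $t$ correspond to $U_t$ for FP and to $U_{2t-1}$ for AFP. Each of these sets has size $t$.

Put $B=A/\sqrt{2\log n}$, $R=\lfloor2(\log n)^{1/6}\rfloor$, and $\epsilon=(\log n)^{-3/5}$.

**Lemma 3.** *With probability tending to one, both of the following hold.*

*(i) For every nonempty set $J$ of at most $R$ columns, $\max_i\sum_{j\in J}B_{ij}\ge(1-\epsilon)\sqrt{|J|}$. The same holds for $-B^\top$.*

*(ii) For $0\le q\le R$, every $(q+1)\times(q+1)$ submatrix of $B$ that uses row 1 and column 1 has squared Frobenius norm at most $2q+\epsilon$.*

*Proof.* For (i), fix $J$. By the Gaussian tail bound, each row reaches the threshold with probability at least $cn^{-1+\epsilon}/\sqrt{\log n}$, where $c>0$ is absolute. The rows are independent, so they all fail with probability at most $\exp(-cn^\epsilon/\sqrt{\log n})$. There are $\exp(O(R\log n))$ sets $J$. Since $n^\epsilon=\exp((\log n)^{2/5})$ exceeds every power of $\log n$, a union bound suffices.

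For (ii), let $d=(q+1)^2$. A chi-squared variable with $d$ degrees of freedom satisfies $E\exp\big(\tfrac12(1-1/\log n)\chi^2_d\big)=(\log n)^{d/2}$. By Markov's inequality, a given submatrix fails with probability at most
$$(\log n)^{d/2}\,e^{2q+\epsilon}\,n^{-2q-\epsilon}.$$
There are at most $n^{2q}$ such submatrices. Summing over $q$, the total failure probability is at most $\exp(O(R^2\log\log n)-\epsilon\log n)$, which tends to zero. ∎

Assume (i) and (ii), and put $\rho=\sqrt{5R\epsilon}$. Since $R^3\epsilon\to0$, we may assume $\rho+\epsilon<1/(2R)$. We show by induction on $q\le R$ that $i_0,\dots,i_q$ are distinct and that $j_0,\dots,j_q$ are distinct.

Suppose this holds for $q$, and let $H=(B_{i_u,j_v})_{0\le u,v\le q}$. Define a skew-symmetric matrix $F$ of the same size by
$$F_{u,v}=-F_{v,u}=|U_u|^{-1/2}\qquad(1\le u\le q,\ v\in U_u),$$
with all other entries zero. Then $\|F\|^2=2q$. Applying (i) to each of the $2q$ best responses gives $\langle H,F\rangle\ge2q(1-\epsilon)$. Together with (ii), this yields
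$$\|H-F\|^2\le(2q+\epsilon)-4q(1-\epsilon)+2q=(4q+1)\epsilon\le\rho^2. \tag{6}$$

If $q<R$, let $U=U_{q+1}$ and $\ell=|U|\le R$. The index $q$ belongs to $U$, but not to $U_u$ for any $1\le u\le q$. Hence
$$\sum_{v\in U}F_{u,v}\le\frac{|U\cap U_u|}{\sqrt{|U_u|}}\le\sqrt{\ell-1}.$$
For $u=0$ the sum is nonpositive, so the final bound holds there too. By (6) and the Cauchy–Schwarz inequality, every earlier row satisfies
$$\sum_{v\in U}H_{u,v}\le\sqrt{\ell-1}+\rho\sqrt\ell<(1-\epsilon)\sqrt\ell .$$
By (i), no earlier row is a best response, so $i_{q+1}$ is new. The same argument applied to $-B^\top$ shows that $j_{q+1}$ is new. This completes the induction.

Finally, apply (6) with $q=R$. For each $1\le u\le R$,
$$\Big|\sum_{v\in U_u}B_{i_u,j_v}-\sqrt{|U_u|}\Big|\le\rho\sqrt{|U_u|}.$$
Take $u=t$ for FP or $u=2t-1$ for AFP. The sum then equals $t\max B\bar y_t$, so
$$(1-\rho)\sqrt{2\log n/t}\ \le\ \max A\bar y_t\ \le\ (1+\rho)\sqrt{2\log n/t}.$$
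The columns give the corresponding bounds on $\min\bar x_t^\top A$. Since $\rho\to0$, the proposition follows. ∎
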